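\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mM}{\mathbf{M}}

\title{Local Algorithms for Estimating Effective Resistance\\ without Mixing Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Effective resistance measures how well two vertices of a graph are connected. It can be
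estimated locally when a bound on the mixing time is known. On general graphs, a linear
number of queries is necessary in the worst case, even for adjacent vertices.

We show that hard edges are rare in every graph, and that an algorithm can tell when it is
facing one. Our main algorithm is given no information about mixing. For every vertex pair
of every graph, it returns a $(1\pm\varepsilon)$-approximation of the effective resistance with high
probability. On every graph with $n$ vertices, however dense or slowly mixing, its expected
running time on a random edge is $\Ot(\sqrt n/\varepsilon^4)$. We prove that $\Omega(\sqrt n)$
queries are necessary at every density. We also determine how hard the hardest edges can be:
in a graph with $m$ edges and for constant $\varepsilon$, all but a $\delta$ fraction of the edges need only
$\Ot(\sqrt{m/\delta})$ queries, and this is tight for every $\delta$.
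\end{abstract}

\section{Introduction}

Many tasks on large networks begin by asking how close two given vertices are, and
several of the most useful answers come from random walks. One of them is the
\emph{effective resistance} $R_G(s,t)$, the voltage needed to drive a unit current from $s$ to $t$
when the edges of $G$ are resistors. Up to normalization, it is the commute time of the two
vertices~\cite{CRRST}. Its values on edges are of particular interest. They are the marginals
of a uniform spanning tree~\cite{LP}, and they give the sampling probabilities for
spectral sparsification~\cite{SS}.

A Laplacian solver approximates $R_G(s,t)$ in nearly linear time, but it reads the whole graph.
Andoni, Krauthgamer and Pogrow~\cite{AKP} and Peng, Lopatta, Yoshida and Goranci~\cite{PLYG}
showed that a few short random walks suffice when the graph mixes rapidly, and the query complexity
in terms of the spectral gap is now known~\cite{CWY}. These algorithms take a bound on the gap
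as input. They are slow if the gap is small, and they may return a wrong value without
warning if the bound is false. One sparse cut anywhere in the graph makes the gap small.
It was suggested in~\cite{PLYG} that a mixing assumption cannot be avoided, and Cai, Chen and
Peng~\cite{CCP} proved that general graphs with $m$ edges require $\Omega(m)$ queries even when $s$ and $t$ are
adjacent.

The experiments in~\cite{PLYG} point the other way. They query random edges, and they set the
spectral parameter $\lambda$ to $0.1$ on a graph whose true value is $0.9992$~\cite{CWW}.
Most of the estimates are nevertheless accurate. This raises the following question:
\begin{center}
\emph{Is there a local algorithm that is correct on every query in every graph,\\
and fast on a typical edge of every graph?}
\end{center}

We answer it affirmatively, with the optimal dependence on $n$ up to logarithmic factors.\footnote{The notation $\Ot$ hides
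factors polylogarithmic in $n/\varepsilon$.} As in~\cite{PLYG}, we work in the \emph{adjacency list} model,
in which each of the following takes constant time:
\begin{itemize}
\item \emph{degree query}: obtain $\deg(v)$ for a given vertex $v$;
\item \emph{neighbor query}: obtain the $i$-th neighbor of a given vertex $v$;
\item \emph{uniform sampling}: obtain a uniformly random vertex.
\end{itemize}
Our first two algorithms also work with arbitrary positive edge weights. In that case we assume that
weighted degrees can be queried and that a neighbor can be sampled in proportion to its weight,
and a \emph{random edge} is drawn in proportion to its weight.

\paragraph{Our contributions.}
\begin{itemize}
\item Our main algorithm $(1\pm\varepsilon)$-approximates $R_G(s,t)$ with high probability for \emph{every} pair
of \emph{every} connected graph. On every such graph, its expected running time on a random edge is
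$\Ot(\sqrt n/\varepsilon^4)$ (Theorem~\ref{thm:main}). The same bound holds for the endpoints of a
stationary random walk of constant length. Any algorithm that is correct on all edges of all connected graphs needs
$\Omega(\sqrt n)$ queries on a random edge of some $d$-regular graph, for the whole range
$400\le d<n/2$ (Theorem~\ref{thm:lower}).
\item If unnoticed errors on a $\delta$ fraction of the edges are acceptable, then
$O(\log^2 n/(\varepsilon^4\delta))$ time is enough on every graph (Theorem~\ref{thm:fast}). So
truncated random walks work on random edges whatever the mixing time is, and the factor $\sqrt n$
is the price of being correct on all edges.
\item We determine the tail of the query cost in terms of $m$. An algorithm that is correct on every pair can handle all but a
$\delta$ fraction of the edges with $\Ot(\sqrt{m/\delta}/\varepsilon^3)$ queries, for all $\delta$ at once
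(Theorem~\ref{thm:push}). The bound $\sqrt{m/\delta}$ is optimal for every $\delta$ (Theorem~\ref{thm:tail}).
The worst-case bound of~\cite{CCP} corresponds to the extreme case $\delta=1/m$.
\end{itemize}

To illustrate, take two cliques on $n/2$ vertices joined by one edge. The mixing time is $\Theta(n^2)$,
so the bounds in terms of the gap are no better than reading all $\Theta(n^2)$ edges. Our main
algorithm is slow on the joining edge, but it returns the right value there. On a random edge it
takes $\Ot(\sqrt n)$ time for constant $\varepsilon$, which is far less than the length of one adjacency list.

\section{Related work}

{\it Graphs with a known spectral gap.} The bounds of~\cite{AKP,PLYG} were improved
in~\cite{CWW,YLLW,KWY}. Given a lower bound $\gamma$ on the gap, Cui, Wei and Yang~\cite{CWY} showed that the query
complexity for additive error $\varepsilon$ is
$\tilde\Theta(\min\{m,\ \gamma^{-1}\varepsilon^{-2/3},\ \gamma^{-3}\varepsilon^{-2}d^{-2}\})$, where $d$ is the smaller of the
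degrees of $s$ and $t$.

{\it General graphs.} Besides their lower bounds, Cai et al.~\cite{CCP} gave a sublinear algorithm for graphs in which all
vertices other than $s,t$ have degree at most two. Haris et al.~\cite{HSDT} proposed to choose the
walk length by testing whether the walks from the two vertices are close, and analyzed this under
convergence assumptions. Our stopping rule is of the same kind. We prove that it is sound on
every graph, and we bound its cost on every graph. Local quantities are known to capture resistances
\emph{in aggregate}: see the estimator of Lyons and Oveis Gharan for the number of spanning trees~\cite{LO}, and
the $\ell_1$-regularized resistances of Li and Yang~\cite{LY}, whose errors have a small sum over the edges.
Such bounds do not say whether a particular estimate is accurate.

{\it Transition probabilities.} Combining local push~\cite{ACL} with walks from the target is due
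to Lofgren, Banerjee and their coauthors~\cite{BL,LBG}. Canonne and Rubinfeld~\cite{CR} estimate the distance between two distributions by
sampling a point and evaluating both probabilities there. We use both ideas. Applied to the graph itself,
they lead to a cost of order $\sqrt m$ (Section~\ref{sec:push}). To reach $\sqrt n$, we apply them
to a walk in a sparse random environment, which resembles the averaging process~\cite{AL}.

{\it Entropy of random walks.} Bounding the distance between walks from neighboring points by an entropy
increment is a classical method for groups~\cite{KV}. Benjamini et al.~\cite{BDKY} developed it for stationary random
graphs. Lemma~\ref{lem:entropy} adapts their argument to an environment that changes at each step.

{\it Property testing.} Sublinear algorithms can detect vertices that mix badly in a bounded-degree graph that is close to an
expander~\cite{KPS}. Birthday-type lower bounds of order $\sqrt n$ are standard for testing
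expansion~\cite{GR} and for local spanning subgraphs~\cite{LRR}. Our lower bounds follow this pattern, using random
lifts~\cite{AmL} and an edge switch as in~\cite{CCP}.

\section{Preliminaries}

Let $G=(V,E,w)$ be a connected graph with $n$ vertices, $m$ edges and positive weights, without loops or
parallel edges. It is \emph{unweighted} if $w\equiv1$. Let $\deg(x)=\sum_y w(x,y)$ and $\vol(G)=\sum_x\deg(x)$.
Let $\mL$ be the Laplacian, let $\1_x$ be the row indicator vector of $x$, and let $\chi_{s,t}=\1_s-\1_t$.

\begin{definition}
The effective resistance between $s$ and $t$ is $R_G(s,t)=\chi_{s,t}\mL^\dagger\chi_{s,t}^\top$.
\end{definition}

We use the following standard facts~\cite{LP}. The potential $h=\mL^\dagger\chi_{s,t}^\top$ takes its values in
$[h(t),h(s)]$, an interval of length $R_G(s,t)$. Adding edges or identifying vertices does not increase
resistances (Rayleigh monotonicity). Finally, $\sum_{\{x,y\}\in E}w(x,y)R_G(x,y)=n-1$ (Foster's theorem).
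By \emph{the global solver} we mean reading $G$ and computing a $(1\pm\varepsilon)$-approximation of $R_G(s,t)$ with high probability in
$\Ot(m)$ expected time~\cite{CKMPPRX}.

\paragraph{Random walks.} The random walk on $G$ moves from $x$ to $y$ with probability $w(x,y)/\deg(x)$.
We write $\lambda_2$ for the second largest eigenvalue of its transition matrix, and
$\tv(p,q)=\frac12\|p-q\|_1$ for total variation distance.

\paragraph{Conventions.} Arithmetic on reals, dictionary operations and draws from standard distributions have unit cost.
We assume that $n$ is larger than a suitable constant, and $C$ denotes a sufficiently large constant. The algorithms know $n$ and
$\vol(G)$. A constant-factor estimate of $\vol(G)$ would only change constants, and in unweighted graphs it can be
found in $\Ot(\sqrt n)$ time~\cite{Feige}.

\section{The Local Algorithms}\label{sec:alg}

\subsection{An algorithm based on certifying local mixing}\label{sec:main}

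\paragraph{High-level idea.} Walks of length about $\ell$ can estimate a truncated resistance $R_\ell(s,t)$.
The relative error caused by truncation is at most the distance between the endpoint distributions of the walks from $s$ and
from $t$. The walks need not be anywhere near stationarity. We double $\ell$ until we have verified that this distance is small.
An entropy argument shows that only an $\Ot(1/\ell)$ fraction of the edges survive round $\ell$. It therefore suffices to
carry out a round in time $\Ot(\ell\sqrt n)$, and it matters that this is linear in $\ell$.

Treating the two distributions as black boxes would take $\Omega(n^{2/3})$ samples~\cite{CDVV}, and local push
pays for every edge at the vertices it processes. Instead, we let each step of the walk use a fresh sparse random
subgraph. This can only increase the expected distance between the two walks, up to a negligible error, so the test stays sound.
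The entropy argument still applies. In the sparse environment, we can evaluate single transition
probabilities in time $\Ot(\ell\sqrt n)$.

\begin{theorem}\label{thm:main}
For every connected weighted graph $G$, all vertices $s,t$ and every $\varepsilon\in(0,1)$,
\textsc{EstEff-Cert} (Algorithm~\ref{alg:cert}) outputs $\hat R$ such that, with probability at least $1-1/n$,
\[
|\hat R-R_G(s,t)|\le\varepsilon R_G(s,t).
\]
Its expected running time is
\begin{enumerate}
\item[(a)] $\Ot(\sqrt n/\varepsilon^4)$ if $\{s,t\}$ is a random edge;
\item[(b)] $\Ot(j^2\sqrt n/\varepsilon^4)$ if $s,t$ are the endpoints of a stationary random walk with $j$ steps;
\item[(c)] $\Ot\big(\frac{d_{\rm avg}}{d_{\min}}\cdot\frac{\sqrt n}{(1-\lambda_2)\varepsilon^3}\big)$ for every fixed pair,
where $d_{\rm avg}$ and $d_{\min}$ are the average and minimum degree.
\end{enumerate}
\end{theorem}

The algorithm is not told $\lambda_2$ or $j$. Running the global solver alongside it also bounds the expected time by $\Ot(m)$ on
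every query. We now define the objects that the algorithm uses.

\paragraph{The truncated resistance.} Let $\theta=\vol(G)/n$, $\mu(x)=\lceil\deg(x)/\theta\rceil$ and
$N=\sum_x\mu(x)$, so that $N\le2n$. For later use we also allow $\theta=1$ when $G$ is unweighted, in which case $N=2m$.
Lemmas~\ref{lem:trunc}--\ref{lem:entropy} hold for both choices. In both cases
\begin{equation}\label{eq:N}
N\le n^2\qquad\text{and}\qquad\theta N\le2\vol(G).
\end{equation}

For $\ell\ge1$, let $G_\ell$ be $G$ together with a new vertex $\partial$, joined to each $x$ by an edge of weight
$c(x)=4\theta\mu(x)/\ell$. Let $\mC$ be the diagonal matrix with entries $c(x)$, and define
\[
R_\ell(s,t)=R_{G_\ell}(s,t)=\chi_{s,t}(\mL+\mC)^{-1}\chi_{s,t}^\top,\qquad
\nu_s=\1_s(\mL+\mC)^{-1}\mC .
\]
Let $\mM$ be the lazy walk that moves from $x$ to $y\ne x$ with probability $w(x,y)/(4\theta\mu(x))$. Let $J$ be geometric
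with $\Prb[J=j]=\frac1{\ell+1}(\frac\ell{\ell+1})^j$ for $j\ge0$, so that $\E J=\ell$. Since
$\E\,\mM^J=(\mI+\ell(\mI-\mM))^{-1}=(\mI+\mC^{-1}\mL)^{-1}$, the vector $\nu_s$ is the distribution of this walk after $J$ steps from $s$.

\paragraph{The random environment.} Let $\Omega$ consist of $\mu(x)$ \emph{copies} of each vertex $x$, so $|\Omega|=N$.
For copies $a$ of $x$ and $b$ of $y$, let $\hat w(a,b)=w(x,y)/(\mu(x)\mu(y))$, with $w(x,y)=0$ for non-edges.
Let $\hat\mL$ be the Laplacian of these weights. A copy of $x$ has weighted degree $\deg(x)/\mu(x)\le\theta$.

Let $\Delta=\lceil100\ln n\rceil$. Form a random multigraph $H$ on $\Omega$ in which each pair $\{a,b\}$ independently receives a Poisson number of edges
with mean $\Delta\hat w(a,b)/\theta$. Call $H$ \emph{good} if its maximum degree is at most $2\Delta$.
Define the \emph{layer}
\[
\mK=\mI-\mL_H/(4\Delta)\ \text{ if $H$ is good},\qquad \mK=\mI\ \text{ otherwise}.
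\]
It is symmetric and stochastic, and its diagonal entries are at least $1/2$. Each degree in $H$ is Poisson with mean at most $\Delta$. So
the probability that some degree is at least $2\Delta$ is at most $\eta:=Ne^{-\Delta/3}\le n^{-30}$.

Let $\mK_1,\mK_2,\dots$ be independent layers and $\Pi_j=\mK_1\cdots\mK_j$. Our certificate is
\[
\Phi_\ell(s,t)=\E\,\tv\big(\Pi_J(a,\cdot),\Pi_J(b,\cdot)\big).
\]
The expectation is over the layers, the length $J$, and uniformly random copies $a$ of $s$ and $b$ of $t$, all independent.

We now present the algorithm. Its subroutine \textsc{EstEff-Trunc} estimates $R_\ell$ and is given by Lemma~\ref{lem:est}.
The subroutine \textsc{EstDist} draws new layers in each call, and generates only the parts that it inspects
(see Lemma~\ref{lem:dist}). In it we read $\min\{1,\hat q/0\}$ as $1$.

\begin{algorithm}[ht]
\caption{\textsc{EstEff-Cert}$(G,\varepsilon,s,t)$}\label{alg:cert}
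\DontPrintSemicolon
\lIf{$s=t$}{\Return $0$}
\If{$\varepsilon\ge1/n$}{
\For{$\ell=1,2,4,\dots$ with $\ell\le n^2$}{
$\bar X\gets$ the average of $\lceil C\ln n/\varepsilon\rceil$ independent calls to \textsc{EstDist}$(G,\varepsilon,s,t,\ell)$\;
\lIf{$\bar X\le\varepsilon/4$}{\Return \textsc{EstEff-Trunc}$(G,\varepsilon/4,s,t,\ell)$}
}}
\Return the output of the global solver\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{EstDist}$(G,\varepsilon,s,t,\ell)$}\label{alg:dist}
\DontPrintSemicolon
\SetKwProg{Fn}{Procedure}{}{}
$r\gets\lceil C\sqrt n\ln n/\varepsilon\rceil$. Draw $J$, a uniform copy $a$ of $s$ and a uniform copy $b$ of $t$\;
Run one walk from $a$ through $\mK_1,\dots,\mK_J$, and let $z$ be its endpoint\;
$\hat p\gets\textsc{Density}(a,z)$, \ $\hat q\gets\textsc{Density}(b,z)$\;
\Return $1-\min\{1,\hat q/\hat p\}$\;
\BlankLine
\Fn{\textsc{Density}$(a,z)$}{
Run $r$ walks from $a$ through $\mK_1,\dots,\mK_J$, and let $S_j$ be the set of their positions after $j$ steps\;
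$u_0\gets\1_a$\;
\For{$j=1,\dots,J$}{Write $u_{j-1}\mK_j=u_j+f_j$, with $u_j$ supported on $S_j$ and $f_j$ supported outside $S_j$\;}
Run $r$ backward walks, each with $Y_J=z$ and $Y_{j-1}\sim\mK_j(Y_j,\cdot)$\;
\Return $u_J(z)$ plus the average of $\sum_{j=1}^Jf_j(Y_j)$ over these walks\;}
\end{algorithm}

\paragraph{Proof of Theorem~\ref{thm:main}.} We first bound the error caused by truncation.

\begin{lemma}\label{lem:trunc}
For all $s\neq t$ and $\ell\ge1$,
\[
\big(1-\tv(\nu_s,\nu_t)\big)R_G(s,t)\le R_\ell(s,t)\le R_G(s,t).
\]
\end{lemma}
\begin{proof}
The upper bound is Rayleigh monotonicity. Let $h=\mL^\dagger\chi_{s,t}^\top$, so that $\mL h=\chi_{s,t}^\top$. Then
\[
R_G(s,t)=\chi_{s,t}(\mL+\mC)^{-1}(\mL+\mC)h=R_\ell(s,t)+(\nu_s-\nu_t)h .
\]
The values of $h$ lie in an interval of length $R_G(s,t)$, so the last term is at most $\tv(\nu_s,\nu_t)R_G(s,t)$.
\end{proof}

The truncated resistance can be estimated from escape probabilities. The proof is in Appendix~\ref{app:proofs}.

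\begin{lemma}\label{lem:est}
There is an algorithm \textsc{EstEff-Trunc}$(G,\varepsilon,s,t,\ell)$ that outputs a $(1\pm\varepsilon)$-approximation of $R_\ell(s,t)$
with probability at least $1-n^{-10}$, in expected time $O(\ell\log n/\varepsilon^2)$.
\end{lemma}

The next two lemmas show that $\Phi_\ell$ is a valid certificate, and that it is small on most edges.

\begin{lemma}\label{lem:sound}
For $a\ne b$ we have $(1-\eta)\frac{\hat w(a,b)}{4\theta}\le\E\,\mK(a,b)\le\frac{\hat w(a,b)}{4\theta}$. Moreover, for all $s,t$,
\[
\tv(\nu_s,\nu_t)\le\Phi_\ell(s,t)+2\eta\ell .
\]
\end{lemma}
\begin{proof}
A Poisson variable $X$ satisfies $\E[Xg(X)]=\E X\cdot\E g(X+1)$. Hence $\E\,\mK(a,b)$ equals $\hat w(a,b)/(4\theta)$ times the
probability that $H$ with one extra edge $ab$ is good. This probability is at least $1-\eta$.

It follows that each row of $\E\,\mK$ is within distance $\eta$ of the corresponding row of $\hat\mM=\mI-\hat\mL/(4\theta)$.
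The layers are independent, so $\E\,\Pi_j=(\E\,\mK)^j$, whose rows are within distance $j\eta$ of those of $\hat\mM^j$.
If we forget which copy the walk is at, $\hat\mM$ becomes $\mM$. Thus the projection of $\E\,\Pi_J(a,\cdot)$ to $V$ is within
distance $\eta\ell$ of $\nu_s$, and likewise for $b$ and $\nu_t$. The lemma follows because $\tv$ is convex and does not increase under projection.
\end{proof}

\begin{lemma}\label{lem:entropy}
If $\{s,t\}$ is a random edge, then for every $\ell\ge1$,
\[
\E\,\Phi_\ell(s,t)^2\le\frac{32\ln n}\ell\qquad\text{and}\qquad \E\,\tv(\nu_s,\nu_t)^2\le\frac{32\ln n}\ell .
\]
\end{lemma}
\begin{proof}
Let $\mathrm{Ent}$ denote Shannon entropy, and let $e_j=\frac1N\sum_a\E\,\mathrm{Ent}(\Pi_j(a,\cdot))$. Then $e_0=0$ and $e_j\le\ln N$.
Fix $j$. Let $p_b$ be row $b$ of $\mK_2\cdots\mK_{j+1}$, and let $\bar p_a=\sum_b\mK_1(a,b)p_b$ be row $a$ of $\Pi_{j+1}$. By Pinsker's inequality,
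\begin{align*}
\mathrm{Ent}(\bar p_a)-\sum_b\mK_1(a,b)\mathrm{Ent}(p_b)
&=\sum_b\mK_1(a,b)\,\mathrm{KL}(p_b\,\|\,\bar p_a)\ \ge\ 2\sum_b\mK_1(a,b)\,\tv(p_b,\bar p_a)^2\\
&\ge2\sum_{b\ne a}\mK_1(a,b)\big(\tv(p_b,\bar p_a)^2+\tv(p_a,\bar p_a)^2\big)\\
&\ge\sum_{b\ne a}\mK_1(a,b)\,\tv(p_a,p_b)^2 .
\end{align*}
The second inequality uses $\mK_1(a,a)\ge1/2\ge\sum_{b\ne a}\mK_1(a,b)$. Now average over $a$ and take expectations.
Since $\mK_1$ is doubly stochastic, the left side becomes $e_{j+1}-e_j$. On the right, $\mK_1$ is independent of the rows $p_b$, and
$\E\,\mK_1(a,b)\ge\hat w(a,b)/(8\theta)$ by Lemma~\ref{lem:sound}. Each unordered pair appears twice, so
\[
e_{j+1}-e_j\ge\frac1{4\theta N}\sum_{\{a,b\}}\hat w(a,b)\,\E\,\tv\big(\Pi_j(a,\cdot),\Pi_j(b,\cdot)\big)^2 .
\]
These increments are nonnegative and sum to at most $\ln N$, and $\Prb[J=j]\le1/\ell$. Hence
\[
\sum_{\{x,y\}\in E}w(x,y)\Phi_\ell(x,y)^2\le\sum_{\{a,b\}}\hat w(a,b)\,\E\,\tv\big(\Pi_J(a,\cdot),\Pi_J(b,\cdot)\big)^2\le\frac{4\theta N\ln N}\ell ,
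\]
where the first step is Jensen's inequality. Dividing by the total weight $\vol(G)/2$ and using~\eqref{eq:N} gives the first bound.

This argument and Lemma~\ref{lem:sound} are valid for every larger value of $\Delta$, and $\nu_s,\nu_t$ do not depend on $\Delta$.
Letting $\Delta\to\infty$, so that $\eta\to0$, gives the second bound.
\end{proof}

It remains to estimate $\Phi_\ell$.

\begin{lemma}\label{lem:dist}
Let $\theta=\vol(G)/n$, $\varepsilon\ge1/n$ and $\ell\le n^2$. Then \textsc{EstDist} can be implemented in expected time
$O(\ell\sqrt n\log^2n/\varepsilon)$ so that its output $X\in[0,1]$ satisfies $|\E X-\Phi_\ell(s,t)|\le\varepsilon/16$.
\end{lemma}
\begin{proof}
We first analyze the algorithm as if the layers were given. Fix $J$, $a$, $b$ and the layers. Let $p_j=\Pi_j(a,\cdot)$,
$p=p_J$, $q=\Pi_J(b,\cdot)$ and $\rho=\varepsilon/\sqrt n$. Say that the call \textsc{Density}$(a,z)$ is \emph{covered} if
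$p_j(y)\le\rho$ for all $1\le j\le J$ and all $y\notin S_j$. For each $j$, at most $1/\rho$ states have $p_j(y)>\rho$, and each is missed by the $r$ walks with
probability at most $e^{-\rho r}\le n^{-C}$. So the call is covered except with probability $Jn^{-C}/\rho$. This event does not
depend on $z$.

\begin{claim}\label{clm:var}
Conditioned on the sets $S_j$ of a covered call, $\E|\hat p-p(z)|\le\sqrt{2\rho\,p(z)/r}$.
\end{claim}
\begin{proof}
By induction, $p_j=u_j+\sum_{i=1}^jf_i\mK_{i+1}\cdots\mK_j$. The layers are symmetric, so for $i\le j$ the backward walk satisfies
$\Prb[Y_i=y\mid Y_j=y']=(\mK_{i+1}\cdots\mK_j)(y,y')$. By the Markov property,
\[
\E\Big[\sum_{i=1}^jf_i(Y_i)\ \Big|\ Y_j\Big]=p_j(Y_j)-u_j(Y_j).
\]
Let $Z=\sum_{j=1}^Jf_j(Y_j)$. Taking $j=J$ gives $\E Z=p(z)-u_J(z)$, so $\hat p$ is unbiased. Furthermore,
\[
\E Z^2\le2\sum_{j=1}^J\E\Big[f_j(Y_j)\sum_{i=1}^jf_i(Y_i)\Big]\le2\sum_{j=1}^J\E\big[f_j(Y_j)\,p_j(Y_j)\big]\le2\rho\,\E Z,
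\]
because $f_j(Y_j)>0$ implies $Y_j\notin S_j$. Thus $\hat p$ has variance at most $2\rho\,p(z)/r$.
\end{proof}

The bound in the claim does not grow with $J$. This is why the sets $S_j$ are chosen according to the full
probabilities $p_j$, rather than the mass that is still being propagated. The same bound holds for $\hat q$ and $q(z)$.

Since $z\sim p$, the variable $X^*=1-\min\{1,q(z)/p(z)\}$ has mean $\tv(p,q)$. Changing first the numerator and then the denominator shows that
\[
|X-X^*|\le\frac{|\hat q-q(z)|+|\hat p-p(z)|}{p(z)} .
\]
So if both calls are covered, Claim~\ref{clm:var} and the Cauchy--Schwarz inequality give
\[
\E|X-X^*|\le\sum_{z\in\Omega}\sqrt{\frac{2\rho}r}\Big(\sqrt{p(z)}+\sqrt{q(z)}\Big)\le2\sqrt{\frac{2\rho N}r}\le\frac\varepsilon{32},
\]
where we used $N\le2n$ and the choice of $r$. Averaging over $J$, $a$, $b$ and the layers, we get
$|\E X-\Phi_\ell(s,t)|\le\varepsilon/32+2\ell n^{-C}/\rho$.

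We now generate the layers on demand. When the algorithm first needs the row of a copy $y$ of a vertex $x$ in layer $j$, we \emph{expose} $y$
in that layer as follows. Draw a Poisson number of proposals with mean $\Delta\deg(x)/(\theta\mu(x))\le\Delta$. Each proposal is a
uniform copy of a neighbor of $x$ sampled by weight. Discard the proposals that lead to states already exposed in this layer, and record the others as edges at both ends.
The edges at $y$ are then the new ones together with those recorded earlier. The number of proposals to a state $y'$ is Poisson with mean
$\Delta\hat w(y,y')/\theta$, independently for different $y'$, and each pair is decided once, when its first endpoint is exposed.
So this samples the multigraph of layer $j$ exactly.

We use the rows of $\mI-\mL_H/(4\Delta)$, and we stop with output $1$ if an exposed degree exceeds $2\Delta$. This agrees with the algorithm analyzed above
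whenever all $J$ multigraphs are good, so $\E X$ changes by at most $\eta\ell$. The total bias is at most $\varepsilon/16$.
Finally, $|S_j|\le r$, so each layer takes $O(r)$ row accesses, each of expected cost $O(\Delta)$. The expected time is $O(\ell r\Delta)$.
\end{proof}

We can now finish the proof. If $\varepsilon<1/n$, the global solver takes time $\Ot(n^2)$, which is within all the stated bounds.
Let $\varepsilon\ge1/n$, and say that round $\ell$ \emph{passes} if $\bar X\le\varepsilon/4$. By Lemma~\ref{lem:dist} and the Chernoff bound
(Theorem~\ref{thm:chernoff}), each of the following holds except with probability $n^{-10}$:
\begin{equation}\label{eq:test}
\text{if $\Phi_\ell(s,t)\le\varepsilon/8$, round $\ell$ passes;}\qquad
\text{if $\Phi_\ell(s,t)>3\varepsilon/8$, it does not.}
\end{equation}
So with high probability a passing round has $\Phi_\ell(s,t)\le3\varepsilon/8$. Then $\tv(\nu_s,\nu_t)\le\varepsilon/2$ by Lemma~\ref{lem:sound}, and
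$(1-\varepsilon/2)R_G(s,t)\le R_\ell(s,t)\le R_G(s,t)$ by Lemma~\ref{lem:trunc}. The output is therefore correct by Lemma~\ref{lem:est}.
If no round passes, the global solver is correct. A union bound over the $O(\log n)$ rounds proves the accuracy guarantee.

Round $\ell$, including a possible call to \textsc{EstEff-Trunc}, takes expected time $\Ot(\ell\sqrt n/\varepsilon^2)$ for every pair.
The global solver is within the same bound for the last value of $\ell$. Suppose that the pair is random and that $\E\,\Phi_\ell(s,t)^2\le B/\ell$ for all $\ell$.
By~\eqref{eq:test} and Markov's inequality, the algorithm continues beyond round $\ell$ with probability at most $64B/(\varepsilon^2\ell)+n^{-10}$.
Its expected time is thus
\[
\Ot\Big(\frac{\sqrt n}{\varepsilon^2}\Big)+\sum_{\ell=1,2,4,\dots}^{n^2}\Big(\frac{64B}{\varepsilon^2\ell}+n^{-10}\Big)\,\Ot\Big(\frac{\ell\sqrt n}{\varepsilon^2}\Big)
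=\Ot\Big(\frac{(1+B)\sqrt n}{\varepsilon^4}\Big).
\]
Lemma~\ref{lem:entropy} gives $B=32\ln n$ for a random edge, which proves (a). The function $\Phi_\ell$ satisfies the triangle inequality, and each step of a
stationary walk crosses a random edge. By Minkowski's inequality we may take $B=32j^2\ln n$ in (b). Part (c) is proved in
Appendix~\ref{app:proofs}. This finishes the proof of Theorem~\ref{thm:main}.

\subsection{An algorithm based on truncation alone}

If we omit the certificate and fix $\ell$ in advance, we obtain an analogue of the algorithm of~\cite{PLYG} with geometric walk lengths.
It is accurate on most edges of every graph.

\begin{theorem}\label{thm:fast}
Let $G$ be a connected weighted graph, let $\varepsilon,\delta\in(0,1)$, and let $\ell=128\ln n/(\varepsilon^2\delta)$. There is a set of edges containing at most a $\delta$
fraction of the total weight such that, for every other edge $\{s,t\}$, \textsc{EstEff-Trunc}$(G,\varepsilon/2,s,t,\ell)$ outputs a
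$(1\pm\varepsilon)$-approximation of $R_G(s,t)$ with probability at least $1-n^{-10}$. The expected running time is $O(\log^2n/(\varepsilon^4\delta))$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:entropy} and Markov's inequality, a random edge has $\tv(\nu_s,\nu_t)>\varepsilon/2$ with probability at most $\delta$.
For all other edges, apply Lemmas~\ref{lem:trunc} and~\ref{lem:est}.
\end{proof}

\subsection{An algorithm based on local push}\label{sec:push}

Theorem~\ref{thm:main} bounds the average cost. For the rare expensive edges of an unweighted graph, a more direct test uses fewer queries.

\begin{theorem}\label{thm:push}
There is an algorithm that, for every pair in every connected unweighted graph, outputs a $(1\pm\varepsilon)$-approximation of $R_G(s,t)$ with probability at least $1-1/n$.
For every $\delta\in(0,1)$, its expected number of queries is $\Ot(\sqrt{m/\delta}/\varepsilon^3)$ on all but $\delta m$ edges.
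\end{theorem}
\begin{proof}
Take $\theta=1$. Then $c(x)=4\deg(x)/\ell$, and $\nu_s$ is the personalized PageRank vector of $s$ with teleportation probability $4/(\ell+4)$.
We run Algorithm~\ref{alg:cert} for $\ell\le m$, with \textsc{EstDist} replaced by an estimator of $\tv(\nu_s,\nu_t)$.

For any $\rho>0$, local push~\cite{ACL} finds nonnegative vectors $u,f$ with $\nu_s=u+\sum_xf(x)\nu_x$ and $f(x)\le\rho\deg(x)$ for all $x$.
It uses $O(1/\rho)$ queries, regardless of the teleportation probability~\cite[Section~A.1]{CWY}. As in~\cite{LBG}, reversibility gives
\[
\nu_s(z)=u(z)+\E_{Y\sim\nu_z}\big[\deg(z)f(Y)/\deg(Y)\big].
\]
The variable in brackets lies in $[0,\rho\deg(z)]$ and has mean at most $\nu_s(z)$. So $r$ samples, each taking $O(\ell)$ expected queries, give an estimate
$\hat p$ with $\E|\hat p-\nu_s(z)|\le\sqrt{\rho\deg(z)\nu_s(z)/r}$. We obtain $\hat q$ from $t$ in the same way.

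Draw $z\sim\nu_s$ and return $1-\min\{1,\hat q/\hat p\}$. As in Lemma~\ref{lem:dist}, the mean of this value differs from $\tv(\nu_s,\nu_t)$ by at most $2\sqrt{2m\rho/r}$.
This is at most $\varepsilon/16$ for $\rho=\varepsilon/\sqrt{m\ell}$ and $r=\lceil C\sqrt{m/\ell}/\varepsilon\rceil$. Hence~\eqref{eq:test} holds with $\tv(\nu_s,\nu_t)$ in place of $\Phi_\ell(s,t)$,
and correctness follows as before.

Round $\ell$ takes $\Ot(\sqrt{m\ell}/\varepsilon^2)$ expected queries, and the global solver takes $O(m)$. Let $\ell_0$ be the least power of two that is at least $2048\ln n/(\varepsilon^2\delta)$.
If $\ell_0>m$, which includes the case $\varepsilon<1/n$, the total is $\Ot(m/\varepsilon^2)$ and the bound holds for every edge.
Otherwise, by Lemma~\ref{lem:entropy}, all but $\delta m$ edges have $\tv(\nu_s,\nu_t)\le\varepsilon/8$ for $\ell=\ell_0$. On these edges the algorithm stops by round $\ell_0$
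except with probability $n^{-10}$, so it makes $\Ot(\sqrt{m\ell_0}/\varepsilon^2)$ expected queries.
\end{proof}

\section{Lower Bounds}

Call an algorithm \emph{reliable} if, for every edge $\{s,t\}$ of every connected unweighted graph, its output lies in $[R_G(s,t)/2,\,2R_G(s,t)]$ with probability at
least $9/10$. The algorithm may know $n$ and $m$.

\begin{theorem}\label{thm:lower}
Let $d\ge400$, let $b\ge2$ be even, and let $n=(d+1)b$. For every reliable algorithm there is a connected $d$-regular graph on $n$ vertices such that,
on a random edge, the algorithm makes more than $\sqrt n/200$ queries with probability at least $1/2$.
\end{theorem}

\begin{theorem}\label{thm:tail}
Let $m\ge1$ and $1/m\le\delta\le1$. For every reliable algorithm there is a connected graph with $\Theta(m)$ edges, on $\Omega(\delta m)$ of which the
algorithm makes $\Omega(\sqrt{m/\delta})$ queries in expectation.
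\end{theorem}

\subsection{Random lifts}

Let $B$ be a multigraph without loops, and let $b$ be even. A \emph{$b$-lift} of $B$ has vertex set $V(B)\times[b]$, where $\{x\}\times[b]$ is the \emph{fiber} of $x$.
For each edge $f=xy$ of $B$, it has a perfect matching between the fibers of $x$ and $y$. We use two distributions of a lift with a \emph{root} edge.
\begin{itemize}
\item $\mathcal D_1$: the matchings are independent and uniform, and the root is a uniformly random edge.
\item $\mathcal D_0$: color a uniformly random half of each fiber red and the rest blue. Choose independent uniform color-preserving matchings, giving a lift $G^\circ$.
Choose a uniform edge $f=xy$ of $B$, a uniform vertex $u$ in the fiber of $x$, and a uniform vertex $v$ of the other color in the fiber of $y$.
Replace the edges $uu'$ and $vv'$ of the matching of $f$ by $uv$ and $u'v'$. The root is $uv$.
\end{itemize}
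Under $\mathcal D_0$, the root lies in a cut with two edges.

In both applications, $B-f$ is connected and has at least $20$ edges outside a spanning tree, for every $f$. Then both lifts are connected with probability at least $0.999$.
Indeed, a uniform lift of $B-f$ of order $b'\ge2$ is disconnected only if $20$ independent uniform permutations have a common nontrivial invariant set.
This has probability at most $\sum_{i=1}^{b'-1}\binom{b'}i^{-19}\le2^{-18}$. Apply this to the whole lift under $\mathcal D_1$, and to each color class under $\mathcal D_0$.

A \emph{probe} names a vertex of the lift and an edge of $B$ at its fiber, and returns the partner of the vertex in that matching.
A \emph{strategy} is given the root and probes adaptively, never probing an edge that it already knows. A vertex is \emph{touched} if it is an endpoint of a known edge.
The \emph{load} of a probe is the number of touched vertices in the fiber that it leads to. The \emph{ideal oracle} chooses the edge of $B$ and the endpoints of the root uniformly.
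It answers each probe with a uniformly random untouched vertex of the appropriate fiber, and ends the run if there is none.

\begin{lemma}\label{lem:lift}
If the expected total load of a randomized strategy against the ideal oracle is at most $S$, then its transcripts under $\mathcal D_0$ and $\mathcal D_1$ are within
total variation distance $4S/b$.
\end{lemma}
\begin{proof}
The root has the same distribution in all three cases. We couple each $\mathcal D_i$ with the ideal oracle so that, given agreement so far, a probe with load $j$ causes
disagreement with probability at most $2j/b$. We may assume $j<b/2$.

Under $\mathcal D_1$, the answer is uniform among the vertices of the target fiber whose partner in this matching is still unknown. These include all untouched vertices. So the answer is touched with
probability at most $j/b$, and otherwise it is uniform among the untouched vertices.

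Under $\mathcal D_0$, consider the answer in $G^\circ$, and declare disagreement if it is touched. An untouched answer is also the true answer, since the only modified probes other than the root
are those at $u'$ and $v'$, whose partners in $G^\circ$ are the touched vertices $u$ and $v$. Given the colors, $G^\circ$ is independent of the root. So given the colors and the history,
the answer is uniform among the vertices of the right color whose partner is still unknown, and it is touched with probability at most $j/(b/2)$.
Given the history alone, the distribution is invariant under permutations of the untouched vertices of the target fiber. Hence an untouched answer is uniform.

Each real transcript is therefore within distance $2S/b$ of the ideal one.
\end{proof}

In both proofs we turn a lift into a regular graph with a query edge. Degree queries and uniform samples then give no information, as the vertex set is known.
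We will check three conditions for a bound $Q$:
\begin{enumerate}
\item[(i)] under $\mathcal D_0$, the query edge has resistance at least $1/4$;
\item[(ii)] under $\mathcal D_1$, given any connected outcome of the graph, the expected resistance of the query edge is at most $1/200$;
\item[(iii)] the transcripts of the first $Q$ queries under the two distributions are within distance $0.03$.
\end{enumerate}
These imply the following. Say that a reliable algorithm \emph{accepts} if it stops within $Q$ queries with output at most $1/10$. By (i), this has probability at most $0.101$
under $\mathcal D_0$. By (iii), it has probability at most $0.14$ under $\mathcal D_1$. By (ii), the probability under $\mathcal D_1$ that the graph is connected and the resistance exceeds $1/20$ is at most $0.1$.
So the probability that the graph is connected and the algorithm stops within $Q$ queries is at most $0.14+0.1+0.1$. Consequently:
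\begin{equation}\label{eq:hard}
\text{on some connected graph from $\mathcal D_1$, more than $Q$ queries are made with probability at least $1/2$,}
\end{equation}
where the probability is over the query edge and the coins of the algorithm.

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $B=K_{d+1}$. Use the lift itself, with each adjacency list in an independent uniformly random order, and query the root.
Condition (i) holds because of the two-edge cut. Condition (ii) holds by Foster's theorem, as $(n-1)/m\le2/d$.

Let $Q=\lfloor\sqrt n/200\rfloor$, and assume $Q\ge1$, as (iii) is trivial otherwise. We simulate the algorithm by a strategy that samples the list orders itself. Once half of a list has been read, the strategy immediately reads
the rest. This at most doubles the number of probes, so at most $4Q+2$ vertices are ever touched. Every other new query leads to a fiber that is uniform among at least $d/2$ fibers, so its expected load
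is at most $2(4Q+2)/d$. There are at most $2Q/d$ completions of lists. Each visits distinct fibers, so it has total load at most $4Q+2$.
Hence $S\le4Q(4Q+2)/d\le24Q^2/d$. By Lemma~\ref{lem:lift}, the distance in (iii) is at most $96Q^2/(db)<0.01$. Now apply~\eqref{eq:hard}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Let $k=\lceil\delta^{-1/2}\rceil$, $b=2\lceil\delta m\rceil$ and $d=800k$. Let $B$ consist of two vertices joined by $400$ parallel edges.
Replace each vertex of the lift by a clique $K_d$, partitioned into $k$-sets $A_f,A'_f$ for $f\in E(B)$. In each clique and for each $f$, delete an independent uniformly random edge between $A_f$ and $A'_f$.
For each edge of the lift over $f$, join the two cliques by two \emph{crossing} edges: one between the ends of the deleted edges in the sets $A_f$, and one between the ends in the sets $A'_f$.
A crossing edge takes the list position of the deleted edge that it replaces. The result is a simple $(d-1)$-regular graph, which is connected whenever the lift is. It has $2bd$ vertices and $bd(d-1)=\Theta(m)$ edges,
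of which $800b=\Theta(\delta m)$ are crossing. The query is a random one of the two crossing edges of the root.

Condition (i) holds because the query edge lies in a cut with four edges. For (ii), identifying all vertices other than the endpoints of an edge shows that every edge has resistance at least
$1/(1+\frac{d-2}2)=2/d$. By Foster's theorem, the resistances of the crossing edges sum to at most
\[
2bd-\big(bd(d-1)-800b\big)\frac2d=2b+800b\cdot\frac2d .
\]
Their average is thus at most $1/400+2/d\le1/200$.

For (iii), let $Q=\lfloor k^2\sqrt b/8000\rfloor$. A strategy simulates the algorithm by sampling the deleted edges itself. Whenever an edge of the lift becomes known, it reveals both of its crossing edges.
It needs a probe only when a query hits a deleted edge that has not been revealed. Each such edge is uniform among $k^2$ candidates, and a query tests at most one candidate.
While at most half of the candidates have been excluded, a query succeeds with probability at most $2/k^2$. At most $2Q/k^2$ of these searches ever get past that point.
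So under either distribution the expected number of probes is at most $4Q/k^2$, and it exceeds $T=\lfloor\sqrt b/20\rfloor$ with probability at most $0.01$.
Stop the strategy when it would exceed $T$ probes. The $i$-th probe has load at most $i$, so $S\le T^2$. By Lemma~\ref{lem:lift}, the distance in (iii) is at most $4T^2/b+0.02\le0.03$.

By~\eqref{eq:hard}, there is a connected graph in which at least a third of the crossing edges need more than $Q$ queries with probability at least $1/4$.
Since $Q+1=\Omega(k^2\sqrt b)=\Omega(\sqrt{m/\delta})$, the theorem follows.
\end{proof}

\section{Conclusion}

We showed that effective resistances can be estimated locally and reliably with no assumption on the graph. For constant accuracy, the cost on a random edge is $\tilde\Theta(\sqrt n)$ on the worst graph,
and the cost of all but a $\delta$ fraction of the edges is $\tilde\Theta(\sqrt{m/\delta})$ queries. The linear lower bound for general graphs thus concerns only a few edges of any graph.
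We have not optimized the dependence on $\varepsilon$, and we have not evaluated the algorithms experimentally. The exact tail of the cost as a joint function of $n$, $m$ and $\delta$ remains open.

\appendix
\section{The Chernoff bound}

We use the following standard form (see~\cite{DP}).

\begin{theorem}\label{thm:chernoff}
Let $X$ be a sum of independent variables with values in $[0,1]$, and let $0<\xi<1$. If $\E X\le U$, then $\Prb[X\ge(1+\xi)U]\le e^{-\xi^2U/3}$.
If $\E X\ge U$, then $\Prb[X\le(1-\xi)U]\le e^{-\xi^2U/2}$.
\end{theorem}

The same bounds hold for Poisson variables, by taking limits. They also imply that the average of $k$ independent geometric variables on $\{1,2,\dots\}$ with a common mean is within a factor $1\pm\xi$ of that mean,
except with probability $2e^{-\Omega(\xi^2k)}$. To see this, view the sum as the waiting time for $k$ successes.

\section{Missing Proofs of Section~\ref{sec:alg}}\label{app:proofs}

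\begin{proof}[Proof of Lemma~\ref{lem:est}]
Eliminate all vertices of $G_\ell$ other than $s,t,\partial$ by taking the Schur complement. This leaves a triangle with conductances $g_{st},g_{s\partial},g_{t\partial}$ and preserves the resistance between $s$ and $t$.
Let $\Gamma_s=g_{st}+g_{s\partial}$ and $\Gamma_t=g_{st}+g_{t\partial}$. For $y\in\{t,\partial\}$, the conductance $g_{sy}$ equals $\deg(s)+c(s)$ times the probability that the walk on $G_\ell$ from $s$
next visits $\{s,t,\partial\}$ at $y$~\cite[Chapter~2]{LP}.

A \emph{trial} from $s$ runs this walk until it hits $t$ or $\partial$. Its number of visits to $s$, including the start, is geometric with mean $(\deg(s)+c(s))/\Gamma_s$, and it ends at $t$ with probability $g_{st}/\Gamma_s$.
Since $c(x)\ge4\deg(x)/\ell$, each step goes to $\partial$ with probability at least $4/(\ell+4)$. So a trial takes $O(\ell)$ expected time.

Let $\xi=\varepsilon/10$. With $O(\log n/\xi^2)$ trials from $s$, we estimate each of $\Gamma_s,g_{st},g_{s\partial}$ with additive error at most $\xi\Gamma_s$. We do the same from $t$.
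All estimates succeed with probability at least $1-n^{-10}$. Of the two estimates of $g_{st}$, keep the one from the side whose estimate of $\Gamma$ is smaller. Its error is at most $2\xi\min\{\Gamma_s,\Gamma_t\}$.

By Dirichlet's principle on the triangle,
\[
\frac1{R_\ell(s,t)}=\min_{z\in[0,1]}F(z),\qquad F(z)=g_{st}+g_{s\partial}(1-z)^2+g_{t\partial}z^2 .
\]
On $[0,1]$ we have $F(z)\ge\Gamma_s(1-z)^2+\Gamma_tz^2\ge\frac12\min\{\Gamma_s,\Gamma_t\}$. If $\hat F$ is formed from the estimates, it follows that
$|\hat F(z)-F(z)|\le\xi F(z)+4\xi F(z)=\frac\varepsilon2F(z)$ on $[0,1]$. The algorithm outputs $1/\min_{z\in[0,1]}\hat F(z)$, which is a $(1\pm\varepsilon)$-approximation of $R_\ell(s,t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
The random walk with weights $\hat w$ acts like the walk on $G$ on functions that are constant on the copies of each vertex. It annihilates functions that sum to zero on the copies of each vertex.
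So its spectral gap is at least $\min\{1,1-\lambda_2\}\ge(1-\lambda_2)/2$. Every weighted degree under $\hat w$ is at least $d_{\min}/2$, because $\theta=d_{\rm avg}\ge d_{\min}$.
Hence $\sigma\hat\mL\sigma^\top\ge\frac14d_{\min}(1-\lambda_2)\|\sigma\|_2^2$ for every $\sigma$ whose entries sum to zero.

Each layer satisfies $0\preceq\mK\preceq\mI$, so $\mK^2\preceq\mK$. By Lemma~\ref{lem:sound}, $\mI-\E\,\mK\succeq\hat\mL/(8\theta)$. Therefore
\[
\E\|\sigma\mK\|_2^2\le(1-\gamma)\|\sigma\|_2^2,\qquad\text{where }\gamma=\frac{d_{\min}(1-\lambda_2)}{32\,d_{\rm avg}} .
\]
Apply this repeatedly to $\sigma=\1_a-\1_b$. Since $N\le2n$, the Cauchy--Schwarz inequality gives $\E\,\tv(\Pi_j(a,\cdot),\Pi_j(b,\cdot))\le\sqrt n\,(1-\gamma)^{j/2}$.
The distance is also at most $1$, and $\Prb[J=j]\le1/\ell$. Summing over $j$ gives $\Phi_\ell(s,t)=O(\log n/(\gamma\ell))$.

So $\Phi_\ell(s,t)\le\varepsilon/8$ for some power of two $\ell=O(\log n/(\gamma\varepsilon))$. By~\eqref{eq:test}, the algorithm stops by that round except with probability $n^{-10}$.
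If that value exceeds $n^2$, the global solver is within the same bound. The expected time is $\Ot(\sqrt n/(\gamma\varepsilon^3))$.
\end{proof}

\end{document}
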